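# The Price of Universality with Gradient Variations: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal online learning algorithms attain $O(\sqrt{V_T})$ regret for convex losses and $O(\frac1\lambda\log V_T)$ regret for $\lambda$-strongly convex losses, where $V_T$ is the gradient variation. These rates suggest that not knowing the curvature costs nothing. We show that in high dimension it can cost a polynomial factor. Every algorithm with $O(\sqrt{V_T})$ convex regret suffers $\Omega(T^{1/3})$ regret on strongly convex sequences where optimistic gradient descent, given $\lambda$, has *constant* regret. This holds for randomized algorithms with any fixed budget of gradient queries. Avoiding it requires convex regret of order $\sqrt{V_T\log V_T}$, the rate of Yan, Zhao and Zhou (2023). We determine the trade-off up to constant factors and attain it with a one-parameter family of one-gradient algorithms, which also handle exp-concave losses. Finally, we separate one gradient query from two. At constant $\lambda$, subject to $O(\sqrt{V_T})$ convex regret, the optimal regret on these easy sequences is $\Theta(\log T)$ with one query per round and $O(1)$ with two.

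## 1 Introduction

In online convex optimization (OCO), a learner plays points $x_1,\dots,x_T$ in a convex compact set $\mathcal X\subseteq\mathbb R^d$. After playing $x_t$, it pays $f_t(x_t)$ for a convex loss $f_t$ and receives gradient information about $f_t$. Its performance is measured by the *regret*

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

The attainable regret depends on how curved the losses are and on how much they change. Yan et al. (2023) call adaptation to these two properties the high and the low level of adaptivity, and give one algorithm for both. We ask how far the two levels can be improved together.

### 1.1 High Level: Matching a Learner That Knows the Curvature

A *universal* algorithm aims to match, for each type of loss, an algorithm that is told the type and the curvature coefficient. For worst-case bounds in $T$, this was achieved by van Erven and Koolen (2016) and Wang et al. (2019), and recently without an ensemble by Yang et al. (2026).

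For smooth losses, $T$ can be replaced by the gradient variation (Chiang et al., 2012),

$$V_T=\sum_{t=2}^Tv_t,\qquad v_t=\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

Extending Zhang et al. (2022), Yan et al. (2023) obtained $O(\frac1\lambda\log V_T)$, $O(\frac d\alpha\log V_T)$ and $O(\sqrt{V_T\log V_T})$ for $\lambda$-strongly convex, $\alpha$-exp-concave and convex losses, with one gradient per round. The convex bound has since been reduced to $O(\sqrt{V_T})$, up to iterated logarithms of $T$ (Yan et al., 2024; Zhao et al., 2025; Yu and Zhao, 2026). Measured by $V_T$ alone, neither universality nor one-gradient feedback appears to have a price.

### 1.2 Low Level: When the Variation Occurs

However, $\frac1\lambda\log V_T$ understates what a learner that knows $\lambda$ achieves. The strongly convex base learner of Yan et al. (2023), run on its own, has regret $O(B_T)$, where

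$$B_T=1+\frac{H_T}{\lambda},\qquad H_T=\sum_{t=2}^T\frac{v_t}{t}.$$

This is the gradient-variation counterpart of the minimax value $\sum_tG_t^2/(2\lambda t)$ for gradient bounds $G_t$ (Abernethy et al., 2008). The logarithm comes from the estimate $H_T=O(\log(e+V_T))$, which is tight when all the variation occurs at the start. In other cases it is very loose. For example, if $V_t=O(t^{0.99})$, then $H_T$ stays bounded.

We call a $\lambda$-strongly convex sequence *easy* if $H_T\le\lambda$. On easy sequences the base learner has constant regret. Our question is whether a universal algorithm can inherit this guarantee.

### 1.3 Our Contributions and Techniques

It cannot, and we identify what is lost. Table 1 gives a summary.

* **A polynomial price.** Subject to $O(\sqrt{V_T})$ convex regret, the optimal worst-case regret on easy sequences is $\Theta(T^{1/3})$.
* **The trade-off.** Regret $\varepsilon$ on easy sequences forces convex regret $\Omega(\sqrt{V\log(e+V/\varepsilon^2)})$ at variation $V\le T^{2/3}/2$. It also forces strongly convex regret $\Omega(\varepsilon+B\log\log T+B\log(1+B/\varepsilon))$ when $H_T\le\lambda B$ and $B\le T^{1/5}$ (Theorem 1). One algorithm with parameter $\varepsilon$ matches both bounds (Theorem 2).
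* **One gradient versus two.** With one gradient and $O(\sqrt{V_T})$ convex regret, easy sequences are as hard as arbitrary strongly convex ones. A second gradient removes the logarithm, and further gradients do not help (Theorems 3 and 4).

**Table 1.** Regret at variation $V_T\le V$. In the last three rows, the third column is the best possible under the stated convex guarantee, in high dimension. The two rows for Theorem 3 assume $V\le\lambda T/2$.

| Work | Convex | Easy $\lambda$-strongly convex | Queries |
|---|---|---|---|
| Known $\lambda$ | n/a | $O(1)$ | 1 |
| Yan et al. (2023) | $O(\sqrt{V\log V})$ | $O(\frac1\lambda\log V)$ | 1 |
| Yan et al. (2024); Yu and Zhao (2026) | $O(\sqrt V)$ | $O(\frac1\lambda\log V)$ | 1 |
| Theorems 2, 3 | $O(\sqrt V)$ | $\Theta(\min\{\sqrt V,\frac1\lambda\log(e+\lambda^2V)\})$ | 1 |
| Theorems 3, 4 | $O(\sqrt V)$ | $\Theta(\min\{\sqrt V,\frac1\lambda\})$ | 2 or more |
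| Theorems 1, 2 | $O(\sqrt{V\log V})$ | $\Theta(\log\log T)$, worst case over $\lambda,V$ | 1 or more |

**Technical Contributions.** Knowing $\lambda$ is valuable because curvature accumulated in the past pins down the comparator, so late noise can be ignored. We show that a universal learner cannot verify this curvature, since one flat direction can be hidden at almost no cost in variation. The learner must then have small regret against the origin and against a distant point at the same time.

The tension between those two goals is known from the experts problem (Even-Dar et al., 2008) and from unconstrained learning (Streeter and McMahan, 2012). Carmon and Hinder (2024) study a related price of an unknown distance in stochastic optimization. Hiding a random direction is standard in oracle complexity (Woodworth and Srebro, 2016). Our contributions are the reduction from unknown curvature, the multi-scale arguments that give the $\log\log T$ term and the one-gradient logarithm, and the matching algorithms. We credit the ingredients of the algorithms where they are used.

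**Organization.** Section 2 fixes the setting. Section 3 establishes the trade-off, and Section 4 studies the number of gradient queries. Proofs are in the appendices.

## 2 Preliminaries

Norms are Euclidean. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We use the assumptions of Yan et al. (2023), with the domain and the losses rescaled.

**Assumption 1 (Boundedness).** $\mathcal X$ has nonempty interior and lies in the unit ball, and $\|\nabla f_t(x)\|\le1$ on $\mathcal X$.

**Assumption 2 (Smoothness).** Each $\nabla f_t$ is $1$-Lipschitz on $\mathcal X$.

A loss is $\lambda$-strongly convex if $f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\frac\lambda2\|x-y\|^2$ on $\mathcal X$. It is $\alpha$-exp-concave if the same holds with $\frac\alpha2\langle\nabla f(x),x-y\rangle^2$ as the subtracted term. We take $\lambda,\alpha\in(0,1]$.

**Feedback.** After playing $x_t$, a *$Q$-gradient* algorithm queries $\nabla f_t$ at up to $Q$ adaptively chosen points of $\mathcal X$. It cannot query earlier losses again. A *one-gradient* algorithm sees only $\nabla f_t(x_t)$. The curvature coefficient is never revealed, unlike in Bartlett et al. (2007). In the lower bounds, the algorithm may be randomized and may know $T$, and the losses are fixed in advance.

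For a given algorithm, we consider three suprema of $\mathbb E[\mathrm{Reg}_T]$:

* $\mathcal C(V)$, over convex sequences with $V_T\le V$;
* $\mathcal S(B)$, over $\lambda\in[1/T,1]$ and $\lambda$-strongly convex sequences with $H_T\le\lambda B$;
* $\mathcal E(\lambda,V)$, over easy $\lambda$-strongly convex sequences with $V_T\le V$.

**A Brief Review of the Known-Curvature Guarantee.** Consider optimistic gradient descent with step sizes $\eta_t=2/(8+\lambda t)$. The proof of Lemma 12 of Yan et al. (2023), which follows Chen et al. (2024), shows that on $\lambda$-strongly convex losses

$$\mathrm{Reg}_T\le2\sum_{t\ge2}\eta_t\|\nabla f_t(x_t)-\nabla f_{t-1}(x_{t-1})\|^2-\sum_{t\ge2}\|x_t-x_{t-1}\|^2+O(1).$$

Each squared gradient difference is at most $2v_t+2\|x_t-x_{t-1}\|^2$, and $\eta_t\le1/4$. Hence $\mathrm{Reg}_T\le8H_T/\lambda+O(1)\lesssim B_T$.

## 3 The Price of Universality

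Section 3.1 builds the hard instances and Section 3.2 states the lower bounds. Section 3.3 describes our algorithm, and Section 3.4 shows that it matches them.

All lower bounds in this paper use the following setting: **$\mathcal X$ is the unit ball, $T$ is even and larger than an absolute constant, and $d\ge T^3\ln(eQ)$.** The losses we construct are convex and $1$-smooth on all of $\mathbb R^d$.

### 3.1 Hard Instance Design

For a unit vector $w$, let

$$q_w(x)=\tfrac12\|x\|^2-\tfrac12\big(|\langle w,x\rangle|-\tfrac1T\big)_+^2 .$$

This is a Huber function along $w$ and a quadratic on $w^\perp$. It is nonnegative, convex and $1$-smooth. It equals $\frac12\|x\|^2$ on the slab $|\langle w,x\rangle|<1/T$, yet $q_w(rw)\le1/T$ for $|r|\le1$.

We draw $w$ as a normalized random sign vector on a block of $d_0=\lfloor d/\log_2T\rfloor$ coordinates. By Hoeffding's inequality, for any $QT$ points of $\mathcal X$ chosen independently of $w$,

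$$\Pr[\text{some point lies outside the slab}]\le2QTe^{-d_0/(2T^2)}\le T^{-2}.\tag{3.1}$$

Let $\xi_1,\xi_2,\dots$ be independent with density $2\cos^2(\pi y)$ on $[-\frac12,\frac12]$, and let $\Xi_n=\xi_1+\dots+\xi_n$. Fix $0\le\mu\le\lambda\le\frac12$ and $1\le n\le T/2$. We define two sequences that share a *burst* of $n$ noisy rounds,

$$f_{T/2+s}(x)=\tfrac\lambda2\|x\|^2+\xi_s\langle w,x\rangle,\qquad s=1,\dots,n.$$

In all other rounds, the *curved* sequence has loss $\frac\lambda2\|x\|^2$, and the *flat* sequence has loss $\frac\mu2\|x\|^2+(\lambda-\mu)q_w(x)$. The burst reveals $w$, but by then it is too late to inspect the first half of the sequence.

**Lemma 1 (Key Lemma).** Both sequences satisfy Assumptions 1 and 2, with $V_T\le2n$ and $H_T\le4n/T$. The curved one is $\lambda$-strongly convex and the flat one is $\mu$-strongly convex. For every $Q$-gradient algorithm and every $\lambda$, there is a mean-zero martingale $M_n=M_n(\xi_1,\dots,\xi_n)$ such that, for all $\xi$, $n$, $\mu$ and $r\in[0,1]$,

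$$\mathbb E[\mathrm{Reg}_T\mid\xi]\ \ge\ \begin{cases}M_n&\text{(curved)},\\[2pt] M_n+r|\Xi_n|-\frac{r^2}2(\mu T+\lambda n)-1&\text{(flat)}.\end{cases}$$

Small regret on the curved sequence bounds $M_n$ from above. Small regret on the flat sequence makes $M_n$ very negative whenever $|\Xi_n|$ is large. The identity $\mathbb EM_n=0$ limits how well both can hold.

### 3.2 Lower Bounds

**Theorem 1.** Consider any $Q$-gradient algorithm, and let $\varepsilon=1+\mathcal S(1)$. Then

$$\begin{aligned}\mathcal C(V)&\gtrsim\sqrt{V\ln(e+V/\varepsilon^2)}&&\text{for }2\le V\le T^{2/3}/2,\\ \mathcal S(B)&\gtrsim\varepsilon+B\ln\ln T+B\ln(1+B/\varepsilon)&&\text{for }1\le B\le T^{1/5}.\end{aligned}$$

By the first bound, regret $T^{1/3-c}$ on easy sequences, for any fixed $c>0$, forces convex regret $\Omega(\sqrt{V\log V})$ at $V=T^{2/3}/2$. Conversely, the algorithms of Yan et al. (2024) and Yu and Zhao (2026) must have regret at least $T^{1/3-o(1)}$ on some easy sequence.

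The second bound involves no convex guarantee. It shows that $\sup_{B\ge1}\mathcal S(B)/B\gtrsim\log T$, so not knowing $\lambda$ has a price even when strong convexity is promised.

### 3.3 Overall Algorithm: An Anchored Ensemble

The algorithm has one parameter $\varepsilon\in[1,\infty]$ and does not need to know $T$. It combines an *anchored learner*, which exploits past curvature, with base learners that secure the logarithmic rates.

**Corrected gradients.** Following Yu and Zhao (2026), all components receive

$$g_t=\nabla f_t(x_t)+\tfrac12(x_t-x_{t-1}),\qquad x_0=x_1,\quad g_0=0.$$

Write $\Delta_t=g_t-g_{t-1}$, $\bar V_t=\sum_{s\le t}\|\Delta_s\|^2$ and $S_T=\sum_t\|x_t-x_{t-1}\|^2$. Then $\|g_t\|\le2$ and $\|\Delta_t\|\le4$. For all $u\in\mathcal X$ and $t\le T$,

$$\tfrac12\sum_{s\le T}\langle x_s-x_{s-1},x_s-u\rangle\ge\tfrac14S_T-1,\qquad \bar V_t\le1+3V_t+6S_T.\tag{3.2}$$

The first inequality follows by telescoping the three-point identity. The second follows from $\|\Delta_t\|\le\sqrt{v_t}+\frac32\|x_t-x_{t-1}\|+\frac12\|x_{t-1}-x_{t-2}\|$ for $t\ge2$.

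**Epochs.** For $k\ge0$, let $\sigma_k=2^{k+6}$ and $\rho_k=\min\{\sigma_k,\varepsilon^2/\sigma_k\}$. Epoch $k$ consists of the rounds $\tau_k<t\le\tau_{k+1}$, where $\tau_0=0$ and $\tau_{k+1}$ is the first $t$ with $\bar V_t\ge\sigma_k^2/2$. Thus $\bar V_t\le\sigma_k^2$ throughout epoch $k$, and $\bar V_{\tau_k}\ge\sigma_k^2/8$ for $k\ge1$.

**Anchored learner.** Each epoch runs an optimistic, constrained version of a parameter-free potential method (McMahan and Orabona, 2014).

**Lemma 2.** Given $a\in\mathcal X$, $\sigma\ge64$ and $\delta\ge1/\sigma$, there is an online rule with outputs $y_t\in\mathcal X$ and the following property. If $\|\Delta_t\|\le4$ and $\sum_t\|\Delta_t\|^2\le\sigma^2$ over the rounds in which it is run, then for every $u\in\mathcal X$,

$$\sum_t\langle g_t,y_t-u\rangle\le\delta+10\,b\sqrt{\ln(e+b/\delta)},\qquad b=\sigma\|u-a\|.$$

Along with $g_t$, the anchored learner receives a point $z_t\in\mathcal X$. In epoch $k$ it runs Lemma 2 afresh with parameters $(a_k,\sigma_k,\delta_k)$. We take $a_0$ arbitrary and $\delta_0=\rho_0$. For $k\ge1$, let $m_k$ be the largest power of two not exceeding $\tau_k$, and set

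$$a_k=\frac2{m_k}\sum_{m_k/2<t\le m_k}z_t,\qquad h_k=\frac{\sigma_k^2}{m_k},\qquad\delta_k=\min\Big\{\sigma_k,\ \rho_k+\frac\varepsilon{k^2}+h_k\Big\}.$$

Centering a parameter-free learner at an average of past points is an idea of Cutkosky and Orabona (2018). The schedule above is what produces the dependence on $H_T$. Define

$$\Gamma_\varepsilon(V)=\sqrt{(1+V)\ln(e+V/\varepsilon^2)},\qquad\Psi_\varepsilon=\varepsilon+B_T\ln\Big(e+\min\Big\{\frac{B_T\ln^2(e+V_T)}\varepsilon,\frac1\lambda\Big\}\Big).$$

**Lemma 3.** For any inputs with $\|g_t\|\le2$ and $z_t\in\mathcal X$, and any $u\in\mathcal X$, the anchored learner satisfies the following.

1. If round $t$ lies in epoch $K$, then $\sum_{s\le t}\langle g_s,y_s-u\rangle\lesssim\Gamma_\varepsilon(\sigma_K^2)\lesssim\Gamma_\varepsilon(\bar V_t)$.
2. If $N\ge0$ and $\bar V_t\le100(1+V_t+N)$ for all $t\le T$, then for every $\lambda\in(0,1]$,
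$$\sum_t\langle g_t,y_t-u\rangle-N-\frac\lambda2\sum_t\|z_t-u\|^2\lesssim\Psi_\varepsilon .$$

**Base learners.** Two base learners start at the beginning of each epoch $k$ and are never stopped. One uses the matrices $A_t=I$, and the other uses $A_t=\frac14g_tg_t^\top$. Each has rate $\eta_i=1/\sigma_k$ and initial wealth $\rho_k$. Learner $i$ outputs

$$y_{t,i}=\arg\min_{y\in\mathcal X}\{F_{t-1}(y)+\langle g_{t-1},y\rangle\},\qquad F_t(y)=\frac{\sigma_k}2\|y\|^2+\sum_{\tau_k<s\le t}\big(\langle g_s,y\rangle+8\eta_i\|y-x_s\|_{A_s}^2\big),$$

where $\|y\|_A^2=y^\top Ay$. These are the usual surrogate losses of universal online learning.

**Meta learner.** We use a multi-rate form of $(\mathcal A,\mathcal B)$-Prod (Sani et al., 2014) that favors the anchored learner.

> **Algorithm 1.** In each round $t$:
> 1. Receive $y_t$ from the anchored learner and $y_{t,i}$ from each active base learner, whose current wealth is $W_{t,i}$.
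> 2. Play $x_t=\big(y_t+\sum_i\eta_iW_{t,i}\,y_{t,i}\big)\big/\big(1+\sum_i\eta_iW_{t,i}\big)$.
> 3. Query $\nabla f_t(x_t)$. Send $g_t$ and $z_t=x_t$ to all learners.
> 4. Set $W_{t+1,i}=W_{t,i}\big(1+\eta_i\langle g_t,x_t-y_{t,i}\rangle\big)$.

### 3.4 Matching Regret Guarantees

**Theorem 2.** Under Assumptions 1 and 2, in any dimension, Algorithm 1 satisfies

$$\mathrm{Reg}_T\lesssim\begin{cases}\Gamma_\varepsilon(V_T)&\text{(convex)},\\[2pt] \frac d\alpha\ln(e+\alpha^2V_T+V_T/\varepsilon^2)&(\alpha\text{-exp-concave}),\\[2pt] \min\big\{\frac1\lambda\ln(e+\lambda^2V_T+V_T/\varepsilon^2),\ \Psi_\varepsilon\big\}&(\lambda\text{-strongly convex}).\end{cases}$$

The choice $\varepsilon=1$ keeps all three bounds of Yan et al. (2023). It also gives regret $O(\min\{\log\log T,\log(e/\lambda)\})$ on easy sequences. The choice $\varepsilon=\infty$ gives $O(\sqrt{1+V_T})$ for convex losses and keeps both logarithmic rates, with no hidden iterated logarithms. Since $V_T\le4T$, comparing Theorems 1 and 2 shows that this family is optimal.

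**Corollary 1.** In the setting of Theorem 1, for every $Q$-gradient algorithm there is an $\varepsilon$ with the following property. The values $\mathcal C(V)$ and $\mathcal S(B)$ of Algorithm 1 are at most a constant times those of the given algorithm, simultaneously for all $2\le V\le T^{2/3}/2$ and $1\le B\le T^{1/5}$.

## 4 The Role of Gradient Query Complexity

Yan et al. (2023) reduce the number of gradient queries to one without changing their rates. On easy sequences, this reduction has a cost for any algorithm that keeps the optimal convex rate.

**Theorem 3.** Let $\lambda\le\frac12$, $2\le V\le\lambda T/2$ and $\kappa\ge1$. Suppose an algorithm has $\mathcal C(V')\le\kappa\sqrt{V'}$ for all $1\le V'\le V$. Then, for an absolute constant $C$,

$$1+\mathcal E(\lambda,V)\ \ge\ e^{-C\kappa^2}\cdot\begin{cases}\min\{\sqrt V,\frac1\lambda\}&(Q\text{-gradient}),\\[2pt] \min\{\sqrt V,\frac1\lambda\ln(e+\lambda^2V)\}&\text{(one-gradient)}.\end{cases}$$

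For constant $\kappa$, the one-gradient bound equals what Algorithm 1 with $\varepsilon=\infty$ guarantees on *all* $\lambda$-strongly convex sequences. Both bounds are of order $T^{1/3}$ at $\lambda=T^{-1/3}$ and $V=\lambda T/2$. This is the worst case, because easy sequences have $V_T\le\lambda T$.

The logarithm arises because a one-gradient learner can test curvature only by playing away from the optimum and averaging out the noise. Each test costs regret of order $1/\lambda$, and we force a new test at every scale of variation. Two gradients of the same loss reveal curvature along a segment without noise. Our second algorithm uses this to control a learning rate in the style of AdaHedge (de Rooij et al., 2014).

> **Algorithm 2.** Run two anchored learners, learner 1 with $\varepsilon=\infty$ and learner 2 with $\varepsilon=1$. Each defines its epochs from its own inputs. Set $R_{0,i}=0$ and $\beta_1=9$. In each round $t$:
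> 1. Receive $y_{t,1},y_{t,2}$. Play $x_t=\sum_ip_{t,i}y_{t,i}$, where $p_{t,i}\propto\exp\big((R_{t-1,i}-\langle g_{t-1},y_{t,i}\rangle)/\beta_t\big)$.
> 2. For the learner with the smaller weight (ties broken arbitrarily), set $z_{t,i}=(x_t+y_{t,i})/2$. For the other, set $z_{t,i}=x_t$.
> 3. Query both points. Send $z_{t,i}$ and $g_{t,i}=\nabla f_t(z_{t,i})+\frac12(x_t-x_{t-1})$ to learner $i$.
> 4. With $g_t$ as in Section 3.3, set
> $$c_{t,i}=\langle g_{t,i}-g_t,z_{t,i}-x_t\rangle,\quad r_{t,i}=\langle g_t,x_t-y_{t,i}\rangle-\tfrac12c_{t,i},\quad m_{t,i}=\langle g_{t-1},x_t-y_{t,i}\rangle.$$
> 5. Set $R_{t,i}=R_{t-1,i}+r_{t,i}$ and $\beta_{t+1}=\beta_t+(\gamma_t)_+$, where $\gamma_t=\beta_t\ln\sum_ip_{t,i}e^{(r_{t,i}-m_{t,i})/\beta_t}$.

**Theorem 4.** Under Assumptions 1 and 2, Algorithm 2 uses two gradients per round and has $\mathrm{Reg}_T\lesssim\sqrt{1+V_T}$ for convex losses. For $\lambda$-strongly convex losses, it also has

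$$\mathrm{Reg}_T\lesssim\frac1\lambda+\Psi_1\lesssim\frac1\lambda+B_T\ln\Big(e+\frac1\lambda\Big).$$

On easy sequences this is $O(\min\{\sqrt{1+V_T},1/\lambda\})$, which matches the $Q$-gradient bound of Theorem 3. Taking $\lambda=\frac12$ and $V=T/4$ gives the separation between $\Theta(\log T)$ and $O(1)$. We make no exp-concave claim for Algorithm 2.

## 5 Conclusion

The two levels of adaptivity conflict once a universal algorithm is compared with the full guarantee of its base learners. The optimal convex rate costs $T^{1/3}$ on sequences that are trivial when the curvature is known. An extra factor $\sqrt{\log V_T}$ in the convex rate reduces this cost to $\log\log T$, which cannot be improved.

Two questions remain. Our lower bounds need dimension polynomial in $T$, and we do not know the trade-off in low dimension, where probing may certify curvature. We have also not determined the trade-off for $V$ and $B$ beyond the ranges of Theorem 1.

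## A Proofs for Section 3

Throughout, $C_0\ge1$ is the constant of Lemma 5 in Appendix C.

### A.1 Proof of Lemma 1

On $\mathcal X$ we have $\|\nabla q_w(x)\|\le1$ and $\|\nabla q_w(x)-x\|\le1$. Hence all gradients have norm at most $\lambda+\frac12\le1$, and every $v_t\le1$. Also $v_t=0$ unless $T/2<t\le T/2+n+1$. This gives the bounds on $V_T$ and $H_T$. Smoothness and strong convexity are immediate.

Let $x_t$ be the decisions on the curved sequence. Define

$$M_n=\sum_{s\le n}\xi_s\,\mathbb E\big[\langle w,x_{T/2+s}\rangle\mid\xi\big],$$

where the expectation is over $w$ and the algorithm's randomness. The $s$-th expectation depends only on $\xi_1,\dots,\xi_{s-1}$, and is the same for all burst lengths $n\ge s$. So $M_n$ is a mean-zero martingale. The quadratic terms are nonnegative and the comparator $0$ has zero loss. This proves the first bound.

Now run the algorithm on both sequences with the same randomness. On the curved sequence, the queries of the first $T/2$ rounds are independent of $w$. By (3.1), the two runs agree until the end of the burst, except with probability $T^{-2}$. Since $q_w\ge0$, the learner's expected loss on the flat sequence is at least $M_n-nT^{-2}\ge M_n-\frac12$. The comparator $-r\,\mathrm{sign}(\Xi_n)\,w$ has loss at most $\frac{r^2}2(\mu T+\lambda n)+\frac12-r|\Xi_n|$. Subtracting proves the second bound. ∎

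### A.2 Proof of Theorem 1

We first record the consequence of a single burst.

**Lemma 4.** Let $\lambda\le\frac12$ and $1\le n\le\min\{\lambda T/4,\lambda^{-2}\}$. If $\kappa\ge1$ and $\mathcal C(2n)\le\kappa\sqrt{2n}$, then $1+\mathcal E(\lambda,2n)\ge\sqrt n\,e^{-16C_0\kappa^2}$.

*Proof.* If $n<16C_0\kappa^2$, the right side is at most $1$, so assume otherwise. The curved sequence is easy, so $M_n\le\mathcal E(\lambda,2n)$ for all $\xi$. The flat sequence with $\mu=0$ and $r=1$ gives

$$M_n\le\kappa\sqrt{2n}-|\Xi_n|+\tfrac12\sqrt n+1.$$

Thus $M_n\le-\sqrt n$ whenever $\Xi_n\ge4\kappa\sqrt n$. By Lemma 5, this event has probability at least $e^{-16C_0\kappa^2}$. Therefore $0=\mathbb EM_n\le\mathcal E(\lambda,2n)-\sqrt n\,e^{-16C_0\kappa^2}$. ∎

**Convex Functions.** Let $n=\lfloor V/2\rfloor$. The curved sequence with $\lambda=0$ is linear and has expected regret $\mathbb E|\Xi_n|\gtrsim\sqrt n$. So $\mathcal C(V)\gtrsim\sqrt V$, and

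$$\kappa:=\max\{1,\mathcal C(V)/\sqrt{2n}\}\lesssim\mathcal C(V)/\sqrt V.$$

Lemma 4 with $\lambda=T^{-1/3}$ gives $16C_0\kappa^2\ge\ln(\sqrt n/\varepsilon)$. Together with $\kappa\ge1$, this yields $\kappa^2\gtrsim\ln(e+V/\varepsilon^2)$, which is the first claim.

**Strongly Convex Functions.** Define $z\ge1$ by $z^2=12(2\mathcal S(B)+B+1)/B$. We will show that

$$z^2\gtrsim\ln\ln T+\ln\max\{1,B/\varepsilon\}.\tag{A.1}$$

For large $T$ this implies the second claim, because $z^2\le24+24\,\mathcal S(B)/B$ and $\mathcal S(B)\ge\varepsilon-1$. Inequality (A.1) is clear if $z^2\ge\ln T$, so assume $z^2<\ln T$.

Take $\lambda=T^{-1/3}$ and $n_j=2^j\lceil\sqrt T\rceil$ for $0\le j\le J$. Here $J$ is maximal subject to $n_J\le T^{2/3}/4$, so $J\gtrsim\ln T$. For $n\le n_J$ the curved sequence is easy. Hence $\varepsilon-M_n$ is a nonnegative martingale with mean $\varepsilon$ up to time $n_J$.

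Consider the flat sequence with $n=n_j$ and $\mu=4n_j/(BT)$. We have $\mu\in[1/T,\lambda]$, $H_T\le\mu B$ and $\frac12(\mu T+\lambda n_j)\le3n_j/B$. Take $r=zB/(6\sqrt{n_j})\le1$. On the event $E_j=\{|\Xi_{n_j}|\ge z\sqrt{n_j}\}$, Lemma 1 gives

$$M_{n_j}\le\mathcal S(B)+1-z^2B/12=-\mathcal S(B)-B.$$

The maximal inequality for nonnegative martingales now yields

$$\Pr\Big[\bigcup_jE_j\Big]\le\frac{\varepsilon}{\varepsilon+\mathcal S(B)+B}.$$

On the other hand, the $J$ events $\{\Xi_{n_j}-\Xi_{n_{j-1}}\ge3z\sqrt{n_{j-1}}\}$ are independent. By Lemma 5, each has probability at least $p=e^{-9C_0z^2}$. The $j$-th one implies $E_{j-1}\cup E_j$, since $1+\sqrt2<3$. Hence

$$\Pr\Big[\bigcup_jE_j\Big]\ge1-(1-p)^J\ge\frac{Jp}{1+Jp}.$$

Comparing the two bounds gives $Jp\le\varepsilon/(\mathcal S(B)+B)\le\min\{1,\varepsilon/B\}$. Taking logarithms proves (A.1). ∎

### A.3 Proof of Lemma 2

**The potential.** For $s\ge0$, define

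$$\Phi_s(\theta)=\delta\sum_{1\le i\le\sigma/8}2^{-i}\cosh(i\|\theta\|/\sigma)\,e^{-2i^2s/\sigma^2}.$$

The function $\varphi(\theta)=\cosh\|\theta\|$ satisfies $0\preceq\nabla^2\varphi\preceq\varphi I$ and $\|\nabla\varphi\|\le\varphi$ (cf. Pinelis, 1994). For $\|h\|\le\frac12$, Taylor's theorem therefore gives

$$\varphi(\theta+h)\le\varphi(\theta)+\langle\nabla\varphi(\theta),h\rangle+\|h\|^2\varphi(\theta)\le\big(\varphi(\theta)+\langle\nabla\varphi(\theta),h\rangle\big)e^{2\|h\|^2}.$$

Applying this to each term of $\Phi$, we get for $\|\Delta\|\le4$

$$\Phi_{s+\|\Delta\|^2}(\theta-\Delta)\le\Phi_s(\theta)-\langle\nabla\Phi_s(\theta),\Delta\rangle.\tag{A.2}$$

**The rule.** Start from $\theta=0$ and $s=0$. In round $t$, output

$$y_t\in\arg\min_{y\in\mathcal X}\{\Phi_s^*(y-a)-\langle\theta-g_{t-1},y\rangle\},$$

where the convex conjugate $\Phi_s^*$ is finite everywhere. By optimality, there is $\theta'$ with $\nabla\Phi_s(\theta')=y_t-a$ such that $\nu_t=\theta-g_{t-1}-\theta'$ satisfies $\langle\nu_t,y_t-u\rangle\ge0$ for all $u\in\mathcal X$. After seeing $g_t$, update

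$$\theta\leftarrow\theta'-\Delta_t=\theta-g_t-\nu_t,\qquad s\leftarrow s+\|\Delta_t\|^2 .$$

**Analysis.** Convexity gives $\Phi_s(\theta')\le\Phi_s(\theta)-\langle y_t-a,g_{t-1}+\nu_t\rangle$. Combined with (A.2), the potential decreases in round $t$ by at least $\langle g_t+\nu_t,y_t-a\rangle$. Its initial value is at most $\delta$. Hence, for the final pair $(\theta,s)$,

$$\sum_t\langle g_t,y_t-u\rangle\le\sum_t\langle g_t+\nu_t,y_t-u\rangle\le\delta+\langle\theta,u-a\rangle-\Phi_s(\theta).$$

Let $i=\lceil\sqrt{\ln(e+b/\delta)}\,\rceil$. Since $b/\delta\le2\sigma^2$ and $\sigma\ge64$, we have $i\le\sigma/8$. Put $\zeta=\|\theta\|/\sigma$. Keeping only the $i$-th term of $\Phi_s$ and using $s\le\sigma^2$,

$$\Phi_s(\theta)\ge\delta e^{i\zeta-4i^2}\ge b\,e^{i(\zeta-5i)}\ge b(\zeta-5i).$$

Since $\langle\theta,u-a\rangle\le b\zeta$, the regret is at most $\delta+5ib$. ∎

### A.4 Proof of Lemma 3

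Let $b_k=\sigma_k\|u-a_k\|\le2\sigma_k$. Since $1/\sigma_k\le\rho_k\le\delta_k\le\sigma_k$, Lemma 2 applies to every initial segment of every epoch.

**Part 1.** We have $b_k/\delta_k\le2\max\{1,\sigma_k^2/\varepsilon^2\}$, so epoch $k$ contributes $O(\Gamma_\varepsilon(\sigma_k^2))$. These terms grow geometrically, and $\sigma_K^2\lesssim1+\bar V_t$.

**Part 2.** Call an epoch $k$ *late* if $k\ge1$ and $\sigma_k^2\ge1600(1+N)$. The other epochs form a prefix. By Part 1 they contribute $O(\Gamma_1(N))\le N+O(1)$.

For a late epoch, $\sigma_k^2/8\le\bar V_{\tau_k}\le\sigma_k^2/16+100V_{\tau_k}$. Therefore

$$\sigma_k^2\lesssim V_{\tau_k},\qquad k\lesssim\ln(e+V_T).$$

Group the late epochs by the value $m$ of $m_k$, and let $k(m)$ be the last epoch of its group. Since $\tau_{k(m)}<2m$ and $m$ ranges over powers of two,

$$\sum_{k\text{ late}}h_k\lesssim\sum_mh_{k(m)}\lesssim\sum_tv_t\sum_{m>t/2}\frac1m\lesssim H_T.\tag{A.3}$$

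Also $\sum_k\rho_k\le4\varepsilon$. So the terms $\delta_k$ of the late epochs sum to $O(\varepsilon+H_T)$.

For the remaining terms, put $\delta_k'=\varepsilon/k^2+h_k$, so that $b_k/\delta_k\le2+b_k/\delta'_k$. Epochs in one group share their anchor. For $k=k(m)-j$ in the group, we thus have $b_k=2^{-j}b_{k(m)}$ and $\delta'_k\ge4^{-j}\delta'_{k(m)}$. Summing over $j$, the group contributes

$$O\Big(b_{k(m)}\sqrt{\ln(e+b_{k(m)}/\delta'_{k(m)})}\Big).$$

By Lemma 6(1) with $\beta=\beta_m:=4h_{k(m)}/\lambda$, this is at most

$$\frac{\lambda m}4\|u-a_{k(m)}\|^2+O\big(\beta_m\ln(e+\beta_m/\delta'_{k(m)})\big).$$

The intervals $(m/2,m]$ are disjoint. By Jensen's inequality, the first terms sum to at most $\frac\lambda2\sum_t\|z_t-u\|^2$. By (A.3), $\sum_m\beta_m\lesssim B_T$. Finally,

$$\beta_m/\delta'_{k(m)}\lesssim\min\{B_T\ln^2(e+V_T)/\varepsilon,\ 1/\lambda\}.$$

Adding the contributions gives $O(\Psi_\varepsilon)$. ∎

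### A.5 Proof of Theorem 2

Let $u$ be the best comparator, and let $L_t=\sum_{s\le t}\langle g_s,x_s-u\rangle$.

**Meta Regret Analysis.** Put $r_{t,i}=\langle g_t,x_t-y_{t,i}\rangle$. Since $|\eta_ir_{t,i}|\le1/16$, all wealths stay positive. The definition of $x_t$ gives $\langle g_t,x_t-y_t\rangle+\sum_i\eta_iW_{t,i}r_{t,i}=0$. Summing, for $t$ in epoch $K$,

$$\sum_{s\le t}\langle g_s,x_s-y_s\rangle+\sum_iW_{t+1,i}=2\sum_{k\le K}\rho_k\le\min\{4\sigma_K,8\varepsilon\}.\tag{A.4}$$

With Lemma 3(1), this yields

$$L_t+\sum_iW_{t+1,i}\lesssim\Gamma_\varepsilon(\sigma_K^2)\lesssim\Gamma_\varepsilon(\bar V_t).\tag{A.5}$$

**Convex Functions.** In all cases we may assume $\mathrm{Reg}_T>0$. By convexity and (3.2),

$$0<\mathrm{Reg}_T\le L_T+1-S_T/4.$$

Thus $S_T\lesssim\Gamma_1(1+3V_T+6S_T)$. Since $\Gamma_1$ is sublinear, $S_T\lesssim1+V_T$, and hence $\bar V_T\lesssim1+V_T$. Now (A.5) gives $\mathrm{Reg}_T\lesssim\Gamma_\varepsilon(V_T)$.

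Since $L_T>-1$, (A.5) also gives

$$W_{T+1,i}\lesssim\Gamma_\varepsilon(V_T)\quad\text{for every }i.\tag{A.6}$$

Asgari (2026) caps a wealth process in the same way.

**The Bound $\Psi_\varepsilon$.** For $\lambda$-strongly convex losses, (3.2) and (A.4) give

$$\mathrm{Reg}_T\le1+8\varepsilon+\sum_t\langle g_t,y_t-u\rangle-\frac{S_T}4-\frac\lambda2\sum_t\|x_t-u\|^2 .$$

By (3.2), Lemma 3(2) applies with $N=S_T/4$. So $\mathrm{Reg}_T\lesssim\Psi_\varepsilon$.

**The Logarithmic Bounds.** Let $(\mu,A_t,d')$ be $(\lambda,I,1)$ for strongly convex losses and $(\alpha,\frac14g_tg_t^\top,d)$ for exp-concave losses. Set

$$Z=\sum_t\|x_t-u\|_{A_t}^2,\qquad\Lambda=\ln(e+\mu^2V_T+V_T/\varepsilon^2).$$

In the exp-concave case, $\|x_t-u\|^2_{A_t}\le\frac12\langle\nabla f_t(x_t),x_t-u\rangle^2+\frac12\|x_t-x_{t-1}\|^2$. So in both cases, curvature and (3.2) give

$$\mathrm{Reg}_T\le L_T+1-\mu Z/4.\tag{A.7}$$

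Choose $k$ with $\sigma:=\sigma_k\in[64/\mu,128/\mu)$, and let $\eta=1/\sigma$. Every epoch $K$ that starts has $\sigma_K^2\lesssim1+V_T$. So by (A.5), the rounds before epoch $k$ contribute $O(\sigma\sqrt\Lambda)$ to $L_T$. If epoch $k$ never starts, we are done. Otherwise, let $i$ be its base learner of the matching type. Sums below are over rounds after $\tau_k$.

We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $r_{t,i}^2\le4\|x_t-y_{t,i}\|^2_{A_t}$. Hence

$$\sum_tr_{t,i}\le\sigma\ln\frac{W_{T+1,i}}{\rho_k}+4\eta\sum_t\|x_t-y_{t,i}\|^2_{A_t}.\tag{A.8}$$

By (A.6) and $\sigma^2\lesssim1+V_T$,

$$W_{T+1,i}/\rho_k\lesssim\sqrt\Lambda\,\big(\mu\sqrt{1+V_T}+(1+V_T)/\varepsilon^2\big).$$

So the logarithm in (A.8) is at most $O(\Lambda)$.

For the base regret, let $U_t=\nabla^2F_t=\sigma I+16\eta\sum_{s\le t}A_s$. Fix $y\in\mathcal X$ and write $h=y-y_{t,i}$. The optimality of $y_{t,i}$ gives

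$$F_{t-1}(y)+\langle g_{t-1},y\rangle\ge\min_{\mathcal X}F_{t-1}+\langle g_{t-1},y_{t,i}\rangle+\tfrac12\|h\|^2_{U_{t-1}}.$$

Since $A_t\preceq I$ and $8\eta\le\sigma/4$, we also have

$$8\eta\|y-x_t\|_{A_t}^2\ge4\eta\|y_{t,i}-x_t\|_{A_t}^2-\tfrac14\|h\|_{U_{t-1}}^2.$$

Add these two inequalities and $\langle\Delta_t,y\rangle$, and use $\langle\Delta_t,h\rangle+\frac14\|h\|_{U_{t-1}}^2\ge-\|\Delta_t\|^2_{U_{t-1}^{-1}}$. This gives

$$\min_{\mathcal X}F_t-\min_{\mathcal X}F_{t-1}\ge\langle g_t,y_{t,i}\rangle+4\eta\|y_{t,i}-x_t\|^2_{A_t}-\|\Delta_t\|^2_{U_{t-1}^{-1}}.$$

Telescoping and using $\min_{\mathcal X}F_T\le F_T(u)$,

$$\sum_t\Big(\langle g_t,y_{t,i}-u\rangle+4\eta\|y_{t,i}-x_t\|^2_{A_t}\Big)\le\frac\sigma2+8\eta Z+\sum_t\|\Delta_t\|^2_{U_{t-1}^{-1}}.\tag{A.9}$$

It remains to bound the last sum. In the strongly convex case, $\|\Delta_s\|^2\le16$ implies $U_{t-1}\succeq\frac\sigma2(1+\eta^2\sum_{s\le t}\|\Delta_s\|^2)I$. In the exp-concave case, $\Delta_s\Delta_s^\top\preceq8A_s+8A_{s-1}$ implies $U_{t-1}\succeq\frac\sigma2(I+\eta^2\sum_{s\le t}\Delta_s\Delta_s^\top)$. For $P\succ0$ we have

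$$a^\top(P+aa^\top)^{-1}a\le\ln\det(P+aa^\top)-\ln\det P.$$

Applying this in dimension $d'$ bounds the sum by $2\sigma d'\ln(1+\eta^2\bar V_T)\lesssim\sigma d'\Lambda$.

Adding (A.8), (A.9) and the earlier rounds gives $L_T\le8\eta Z+O(d'\Lambda/\mu)$. Since $8\eta\le\mu/4$, inequality (A.7) completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

The $Q$-gradient bound is Lemma 4 with $n=\lfloor\min\{V/2,\lambda^{-2}\}\rfloor$.

For the one-gradient bound, put $z=4\kappa$ and $p=e^{-C_0z^2}$. If $p<1/T$, the claimed bound is at most $1$ for $C\ge16C_0$. If $\lambda^2V\le(8C_0z^2)^2$, it follows from the $Q$-gradient bound after enlarging $C$. We assume neither case holds.

**Construction.** Let $n_j=2^j\lceil C_0z^2/\lambda^2\rceil$ for $1\le j\le J$, where $J$ is maximal subject to $2n_J\le V$. Then

$$\tfrac12\log_2(\lambda^2V)\le J\le\log_2T.$$

Let $I_1,\dots,I_J$ be consecutive intervals of lengths $n_1,\dots,n_J$, starting at round $T/2+1$. Draw independent directions $w_1,\dots,w_J$ as in Section 3.1, on disjoint blocks of coordinates. We now index the noise by rounds.

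The curved sequence has loss $\frac\lambda2\|x\|^2$ in every round, plus $\xi_t\langle w_j,x\rangle$ when $t\in I_j$. It has $V_T\le V$ and $H_T\le2V/T\le\lambda$, so it is easy. Let $X_j=\sum_{t\in I_j}\|x_t\|^2$. The linear terms have mean zero, so comparing with $0$ gives

$$\mathcal E(\lambda,V)\ge\frac\lambda2\sum_j\mathbb EX_j.\tag{B.1}$$

The $j$-th flat sequence has loss $\lambda q_{w_j}(x)$ in every round, plus $\xi_t\langle w_i,x\rangle$ when $t\in I_i$ and $i\le j$. It is convex, with $V_T\le2n_j$. Write $\Pr_j$ and $\mathbb E_j$ for the run on this sequence. Set $\theta=p^2/(\pi^2\lambda^2)$, and note that $\theta\le pn_j$.

**The learner moves on the flat sequence.** Let $Y=-\sum_{t\in I_j}\xi_t\langle w_j,x_t\rangle$, and condition on the noise $\xi_{I_j}$ in $I_j$. The earlier linear terms still have mean zero, and $q_{w_j}\ge0$. The comparator $-w_j$ is orthogonal to the other directions and has loss at most $1-\sum_{t\in I_j}\xi_t$. The convex guarantee therefore gives

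$$\mathbb E_j[Y\mid\xi_{I_j}]\ge\sum_{t\in I_j}\xi_t-1-\kappa\sqrt{2n_j}.$$

By Lemma 5, the right side is at least $\sqrt{n_j}$ with probability at least $p$. Jensen's inequality and the orthogonality of martingale increments yield

$$pn_j\le\mathbb E_jY^2\le\tfrac14\mathbb E_jX_j\le\tfrac14\big(\theta+n_j\Pr\nolimits_j[X_j>\theta]\big).$$

Hence $\Pr_j[X_j>\theta]\ge3p$.

**The learner also moves on the curved sequence.** Consider the hybrid run that uses the curved losses before $I_j$ and the $j$-th flat losses during $I_j$. Before $I_j$, the curved run is independent of $w_j$. By (3.1), the hybrid run has $X_j>\theta$ with probability at least $3p-T^{-2}\ge2p$.

Now fix the directions, the algorithm's randomness and the history before $I_j$. In round $t\in I_j$, the observed gradient is

$$\lambda x_t+(\xi_t-s_t)w_j .$$

In the curved run, $s_t=0$. In the hybrid run, $s_t$ is a function of $x_t$ with $|s_t|\le\lambda\|x_t\|$. This is the only step that uses one-gradient feedback.

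Modify the hybrid run by setting $s_t=0$ from the first round $t$ in which $\sum_{t'\in I_j,\,t'\le t}\|x_{t'}\|^2>\theta$. This does not change the probability that $X_j>\theta$. It ensures that $\sum_ts_t^2\le\lambda^2\theta$ on every path. By Lemma 5(2), the observations in the modified run and the curved run are within total variation distance $\pi\lambda\sqrt\theta=p$.

So $X_j>\theta$ has probability at least $p$ in the curved run. By (B.1),

$$\mathcal E(\lambda,V)\ge\frac\lambda2Jp\theta\ge\frac{p^3}{4\pi^2}\cdot\frac{\log_2(\lambda^2V)}\lambda .\qquad∎$$

### B.2 Proof of Theorem 4

**Regret Decomposition.** We allow $\lambda=0$ to cover convex losses. Let $\tilde f_t(x)=f_t(x)+\frac12\langle x_t-x_{t-1},x\rangle$, and let $u$ be the best comparator. For either learner $i$,

$$\begin{aligned}\tilde f_t(x_t)-\tilde f_t(u)&\le\langle g_t,x_t-z_{t,i}\rangle+\langle g_{t,i},z_{t,i}-u\rangle-\tfrac\lambda2\|z_{t,i}-u\|^2\\&=r_{t,i}-\tfrac12c_{t,i}+\langle g_{t,i},y_{t,i}-u\rangle-\tfrac\lambda2\|z_{t,i}-u\|^2 .\end{aligned}$$

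For the learner with the smaller weight, the equality uses $z_{t,i}-y_{t,i}=x_t-z_{t,i}$. For the other, $g_{t,i}=g_t$ and $c_{t,i}=0$.

Put $N_i=\frac14S_T+\frac12\sum_tc_{t,i}$. By (3.2),

$$\mathrm{Reg}_T\le1+R_{T,i}+\sum_t\langle g_{t,i},y_{t,i}-u\rangle-N_i-\frac\lambda2\sum_t\|z_{t,i}-u\|^2.\tag{B.2}$$

Lemma 6(2) gives $\|g_{t,i}-g_t\|^2\le c_{t,i}$. So the inputs of learner $i$ satisfy, for every $t$,

$$\sum_{s\le t}\|g_{s,i}-g_{s-1,i}\|^2\le3\bar V_t+6\sum_{s\le t}c_{s,i}\le100(1+V_t+N_i).\tag{B.3}$$

**Meta Regret Analysis.** Let $P_\beta(R)=\beta\ln(\frac12\sum_ie^{R_i/\beta})$. This function is convex in $R$ and nonincreasing in $\beta$. We have $p_t=\nabla P_{\beta_t}(R_{t-1}+m_t)$ and $\langle p_t,m_t\rangle=0$. Therefore

$$P_{\beta_{t+1}}(R_t)\le P_{\beta_t}(R_t)=P_{\beta_t}(R_{t-1}+m_t)+\gamma_t\le P_{\beta_t}(R_{t-1})+\gamma_t .$$

Summing over $t$ gives $R_{T,i}\le\beta_{T+1}\ln2+\sum_t(\gamma_t)_+\le2\beta_{T+1}$.

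To bound $\gamma_t$, let $l$ be the learner with the smaller weight. Write $p=p_{t,l}\le\frac12$, $c=c_{t,l}\in[0,1]$ and $\omega=\langle\Delta_t,x_t-y_{t,l}\rangle$. The two values of $r_{t,i}-m_{t,i}$ are $\omega-c/2$ and $-\frac p{1-p}\omega$. Both have absolute value at most $9\le\beta_t$, so in particular $\gamma_t\le9$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\gamma_t\le-\frac{pc}2+\frac{p\,(3\omega^2+c^2/2)}{\beta_t}\le p\Big(\frac{3\omega^2}{\beta_t}-\frac c4\Big).\tag{B.4}$$

**Convex Functions.** Since $\omega^2\le4\|\Delta_t\|^2$, inequality (B.4) gives

$$\beta_{t+1}^2-\beta_t^2\le3\beta_t(\gamma_t)_+\le18\|\Delta_t\|^2.$$

Thus $R_{T,1}\lesssim\sqrt{1+\bar V_T}$. Apply (B.2) with $i=1$, together with (3.2), (B.3) and Lemma 3(1). We obtain

$$\mathrm{Reg}_T\le O\big(\sqrt{1+V_T+N_1}\big)-N_1\lesssim\sqrt{1+V_T}.$$

**Strongly Convex Functions.** Here $c\ge\lambda\|z_{t,l}-x_t\|^2$, so $\omega^2\le64\|z_{t,l}-x_t\|^2\le64c/\lambda$. By (B.4), $\gamma_t\le0$ whenever $\beta_t\ge768/\lambda$. Hence $\beta_{T+1}\le768/\lambda+9$, and $R_{T,2}\lesssim1/\lambda$. Apply (B.2) with $i=2$, together with (B.3) and Lemma 3(2). We obtain $\mathrm{Reg}_T\lesssim1/\lambda+\Psi_1$. ∎

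## C Supporting Lemmas

**Lemma 5.** The noise of Section 3.1 has the following properties.

1. There is an absolute constant $C_0\ge1$ such that $\Pr[\Xi_n\ge z\sqrt n]\ge e^{-C_0z^2}$ whenever $z\ge1$ and $n\ge C_0z^2$.
2. Let $\xi'_t=\xi_t-s_t$, where $s_t$ is a function of $\xi'_1,\dots,\xi'_{t-1}$ and $\sum_{t\le n}s_t^2\le a^2$ on every path. Then the laws of $(\xi_t)_{t\le n}$ and $(\xi'_t)_{t\le n}$ are within total variation distance $\pi a$.

*Proof.* (1) By symmetry and the Paley–Zygmund inequality applied to $\Xi_m^2$, there is $c\in(0,1)$ with $\Pr[\Xi_m\ge c\sqrt m]\ge c$ for all $m\ge1$. Let $k=\lceil2z^2/c^2\rceil$, which is at most $n$ if $C_0$ is large. Split the $n$ variables into $k$ blocks of size at least $n/(2k)$. With probability at least $c^k$, every block has sum at least $c\sqrt{n/(2k)}$. In that case $\Xi_n\ge c\sqrt{nk/2}\ge z\sqrt n$.

(2) We may assume $\pi a\le1$. Let $\psi$ be the square root of the noise density. It is absolutely continuous on $\mathbb R$, with $\|\psi'\|_2=\pi$. So $\|\psi(\cdot+s)-\psi\|_2\le\pi|s|$, which gives

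$$\int\psi(y)\psi(y+s)\,dy\ge1-\pi^2s^2/2 .$$

Backward induction, using $(1-x)(1-y)\ge1-x-y$, shows the following. Given any history before round $t$, the Hellinger affinity of the two laws of the remaining observations is at least $1-\frac{\pi^2}2(a^2-\sum_{t'<t}s_{t'}^2)$. So the full affinity $A$ is at least $1-\pi^2a^2/2$. The total variation distance is at most $\sqrt{1-A^2}\le\pi a$. ∎

**Lemma 6.**

1. For every $C>0$ there is $C'$ such that, for all $b\ge0$ and $\beta,\delta>0$,
$$Cb\sqrt{\ln(e+b/\delta)}\le b^2/\beta+C'\beta\ln(e+\beta/\delta).$$
2. (Baillon–Haddad inequality.) If $f$ is convex with $1$-Lipschitz gradient on $\mathcal X$, then for all $x,y\in\mathcal X$,
$$\|\nabla f(x)-\nabla f(y)\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$

*Proof.* (1) Let $\ell=\ln(e+\beta/\delta)\ge1$. Since $e+b/\delta\le(e+\beta/\delta)(1+b/\beta)$, the left side is at most $Cb\sqrt\ell+Cb^{3/2}\beta^{-1/2}$. By Young's inequality, each of these terms is at most $b^2/(2\beta)+O(\beta\ell)$.

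(2) If $f$ is $C^2$, then $\nabla f(x)-\nabla f(y)=A(x-y)$, where the averaged Hessian satisfies $0\preceq A\preceq I$. The claim follows from $A^2\preceq A$. For general $f$, mollification proves the claim at interior points, and continuity extends it to $\mathcal X$. ∎
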